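# Posterior Sampling Reinforcement Learning with Gaussian Processes: A Short Proof of a Sharper Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Bayesian regret bound of Flynn, Watson, Posner and Peters (2026) for posterior sampling reinforcement learning with a Gaussian process prior (GP-PSRL). Their bound has order $\widetilde{\mathcal O}(H\sqrt{\gamma_TT})$ for horizon $H$, $T$ time steps and expected information gain $\gamma_T$, and it allows an unbounded state space and any bounded, Hölder continuous kernel. Our proof has three ingredients. One confidence band controls both the size of the states and the model error. One change of measure, applied to a whole episode, converts model error into regret. One determinant identity sums the errors. All three are proved from first principles. Under the same assumptions, and with the same information gain, the argument gives the stronger bound $\widetilde{\mathcal O}(\sqrt{H\gamma_TT})$.

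## 1 Introduction

An agent that controls an unknown system has to learn the dynamics while it collects reward. Posterior sampling (Thompson, 1933; Strens, 2000) does this by drawing a model from the posterior before each episode and acting optimally for that model. With a Gaussian process (GP) prior on the dynamics, the algorithm is called GP-PSRL.

Flynn et al. (2026, Theorem 4.11) proved that, with $d_s$-dimensional states and $d_a$-dimensional actions, its Bayesian regret satisfies

$$
\mathcal R_T=\mathcal O\Big(H\sqrt{(d_s+d_a)\,\gamma_T(\sigma^2,\widetilde R)\,T\log T}\Big). \tag{1}
$$

Here $\widetilde R$ is an explicit radius of order $\sqrt{(d_s+d_a)\log T}$. Theirs is the only proof of (1) that we know of. Its length comes from three difficulties.

**Difficulty one: the states are unbounded.** The information gain is only useful on a bounded set, so the states must be shown to stay in one. The existing proof develops vector-valued versions of the Borell–Tsirelson–Ibragimov–Sudakov (BTIS) and Dudley inequalities, and then solves a recursion for $H$ radii.

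**Difficulty two: the kernel may be rough.** The visited points depend on both the true and the sampled model, so the error between the two must be controlled uniformly. The existing proof discretizes. The residual process then has a discontinuous kernel and needs a second entropy calculation.

**Difficulty three: the posterior is updated once per episode.** The existing proof splits the regret into single steps. This requires two martingale corrections on the event that the states are bounded, and a potential lemma for delayed updates.

| Task | Flynn et al. (2026) | This paper |
|---|---|---|
| Suprema of GPs | Gaussian concentration, vector BTIS, vector Dudley bound, entropy integral | A union bound over nets (Lemma 4.1) |
| Model error | Discretization, regularity of the posterior variance, truncation, second entropy integral | One confidence band (Lemma 4.2) |
| Bounded states | Recursion over $H$ radii | The same band in episode 1 |
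| From error to regret | Bellman recursion, two martingale bounds, Pinsker's inequality | One change of measure (Lemma 4.3) |
| Summing the variances | Three potential lemmas, a variance ratio inequality | Schur's formula (Lemma 4.4) |
| Regret bound | $\widetilde{\mathcal O}(H\sqrt{\gamma_TT})$ | $\widetilde{\mathcal O}(\sqrt{H\gamma_TT})$ |

*Table 1: The ingredients of the two proofs.*

**Contributions.** We prove (1) without these constructions (cf. Table 1). For the first two difficulties, we divide the posterior error by its standard deviation, floored at a small level. This operation is a projection in $L^2$, so it preserves Hölder continuity, and a single maximal inequality gives a uniform confidence band. Before any data have been seen, the same band shows that the states cannot leave a fixed ball.

For the third difficulty, we compare the laws of whole trajectories. The regret of an episode is then controlled by its total squared model error, clipped at 1. Clipping makes the failure event harmless, and the clipped errors are bounded by increments of a log-determinant. The resulting bound (Theorem 4.5) is explicit and improves on (1) by a factor of $\sqrt H$.

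**Outline.** Section 2 describes the origins of our tools and Section 3 fixes the setting. Section 4 states four lemmas and the main result, and Section 5 concludes. Appendix A contains some remarks. Appendices B–F contain the complete proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $d=d_s+d_a$. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $R$ about the origin of $\mathbb R^m$ is $\mathbb B^m(R)$, and $\mathbb I\{A\}$ is the indicator of an event $A$.

## 2 Related Work

The setting, the radius $\widetilde R$ and the idea of confining the states by bounding the true dynamics on a ball are due to Flynn et al. (2026). We use none of their lemmas. Like them, we start from the identity of Osband et al. (2013), which replaces the true optimal value by the sampled one. Combining this identity with confidence sets goes back to that paper and to Russo and Van Roy (2014).

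Lemma 4.1 is an elementary instance of the chaining method of Kolmogorov and of Dudley (1967), which Contal and Vayatis (2016) applied to GP bandits. Tuo and Wang (2020) obtained confidence bands for noiseless regression from the supremum of a normalized posterior error. For noisy observations and Matérn kernels, Zheng (2026) bounds the standardized error through a Hölder estimate and Dudley's integral. That is the closest precedent for the band in Lemma 4.2. A related envelope appears in Lemma 3 of Wang et al. (2026).

Kakade et al. (2020) analyze an optimistic algorithm for kernelized dynamics with Gaussian noise, and conjecture that their techniques also give a Bayesian bound for posterior sampling. Our Lemma 4.4 is their Lemma B.6 in kernel notation. Their simulation lemma clips the error of each step separately, and carries a factor of $\sqrt H$ that Lemma 4.3 avoids.

Lemma 4.3 belongs to a classical family of bounds on the distance between the laws of two processes in terms of accumulated one-step Hellinger distances (Kabanov et al., 1986; Jayram, 2009). Foster et al. (2021, Lemma A.13; 2024, Lemma D.2) give versions for sequential decision-making. We give a direct proof for Gaussian transitions. A dependence on the horizon like ours was obtained by Wang et al. (2024) for optimistic maximum likelihood over model classes of bounded eluder dimension.

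## 3 Preliminaries

The setting and assumptions are those of Flynn et al. (2026).

### 3.1 Markov Decision Processes

States lie in $\mathbb R^{d_s}$ and actions in $\mathcal A\subseteq\mathbb R^{d_a}$. We write $x=(s,a)$ for a state-action pair and $r(x)$ for the known reward. A policy $\pi$ assigns an action distribution to each state and step. Given dynamics $f$, it generates a trajectory $x_1,\dots,x_H$ by

$$
s_1=\varepsilon_1,\qquad a_h\sim\pi(s_h,h),\qquad s_{h+1}=f(x_h)+\varepsilon_{h+1},
$$

where the $\varepsilon_h$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Let $\mathbb E_{f,\pi}$ be the corresponding expectation, and put

$$
V^f_\pi(s):=\mathbb E_{f,\pi}\Big[\sum_{h=1}^Hr(x_h)\,\Big|\,s_1=s\Big],\qquad J(f,\pi):=\mathbb E_{f,\pi}\Big[\sum_{h=1}^Hr(x_h)\Big].
$$

A policy is optimal for $f$ if it maximizes $V^f_\pi(s)$ for every $s$. As the definition of the algorithm requires, optimal policies are taken to exist and to be chosen measurably.

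### 3.2 Regret Minimization in MDPs

The true dynamics $f^\star$ are drawn once from a prior, and $\pi^\star$ is optimal for $f^\star$. There are $N$ episodes and $T=NH$ steps. In episode $n$, the agent runs a policy $\pi_n$ under $f^\star$, with fresh noise $\varepsilon_{n,h}$, and observes $x_{n,h}=(s_{n,h},a_{n,h})$ for $h\in[H]$. Let $\mathcal F_n$ be generated by the observations of the first $n$ episodes. The Bayesian regret is

$$
\mathcal R_T:=\sum_{n=1}^N\mathbb E\big[V^{f^\star}_{\pi^\star}(s_{n,1})-V^{f^\star}_{\pi_n}(s_{n,1})\big]=\sum_{n=1}^N\mathbb E\big[J(f^\star,\pi^\star)-J(f^\star,\pi_n)\big].
$$

The two sums agree because $s_{n,1}$ is independent of $(f^\star,\pi^\star,\pi_n)$.

### 3.3 Modeling Assumptions

Under the prior, the $d_s$ components of $f^\star$ are independent centered GPs on $\mathbb R^d$ with kernel $c$. We fix constants $R_a,R_{\max},C,L>0$ and $\alpha\in(0,1]$.

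**Assumption 3.1.** $\mathcal A\subseteq\mathbb B^{d_a}(R_a)$.

**Assumption 3.2.** $|r(x)|\le R_{\max}$ for every state-action pair $x$.

**Assumption 3.3.** $0<c(x,x)\le C$ for every $x\in\mathbb R^d$.

**Assumption 3.4.** $|c(x,y)-c(x,z)|\le L\|y-z\|^\alpha$ for all $x,y,z\in\mathbb R^d$.

These assumptions are in force throughout. The last one gives

$$
c(x,x)-2c(x,y)+c(y,y)\le2L\|x-y\|^\alpha. \tag{2}
$$

By Kolmogorov's continuity criterion, a separable centered GP satisfying (2) has almost surely continuous paths. As usual, we work with this version.

Let $\mathbf C_n$ be the kernel matrix of the points $x_{m,h}$ with $m\le n$ and $h\le H-1$, and let $\mathbf c_n(x)$ be the vector of kernel values between $x$ and these points. Given $\mathcal F_n$, the components of $f^\star$ are independent GPs with covariance

$$
c_n(x,y)=c(x,y)-\mathbf c_n(x)^\top(\mathbf C_n+\sigma^2I)^{-1}\mathbf c_n(y). \tag{3}
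$$

We write $\mu_n(x)\in\mathbb R^{d_s}$ for the posterior mean and $\sigma_n^2(x)=c_n(x,x)$ for the posterior variance. Both are continuous in $x$. Also, $\mu_0=0$ and $c_0=c$.

### 3.4 Information Gain

We use exactly the radii of Flynn et al. (2026):

$$
\Lambda:=10(T+R_a)\max(1,L/C),\qquad D:=168\sqrt{\max(C,\sigma^2)\,d/\alpha},
$$

$$
R:=D\sqrt{\log\Lambda},\qquad\widetilde R:=\sqrt{R^2+R_a^2}.
$$

Let $A$ be the event that all $T$ observed pairs lie in $\mathbb B^d(\widetilde R)$, and let $\widetilde{\mathbf C}_T$ be their kernel matrix. The expected information gain is

$$
\gamma_T=\gamma_T(\sigma^2,\widetilde R):=\mathbb E\Big[\mathbb I\{A\}\,\tfrac12\log\det\big(I+\sigma^{-2}\widetilde{\mathbf C}_T\big)\Big].
$$

### 3.5 Posterior Sampling Reinforcement Learning

Before episode $n$, GP-PSRL uses fresh randomness to draw $f^{(n)}$ from the law of $f^\star$ given $\mathcal F_{n-1}$. It then runs a policy $\pi_n$ that is optimal for $f^{(n)}$.

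## 4 Regret Analysis

The argument has two parts. Sections 4.1 and 4.2 construct an event on which the states are bounded and the model errors are controlled by the posterior standard deviations. Sections 4.3 and 4.4 pass from regret to model errors, and from posterior variances to the information gain.

### 4.1 Suprema of Gaussian Processes

We need only one bound on a supremum. Its useful feature is that the Hölder constant enters the threshold through a logarithm.

**Lemma 4.1.** *Let $R_0>0$ and $K\ge1$. Let $g:\mathbb B^d(R_0)\to\mathbb R^{d_s}$ be a continuous process whose components are i.i.d. centered GPs. Suppose that for all $x,y$,*

$$
\mathbb E[g_1(x)^2]\le1,\qquad\mathbb E[(g_1(x)-g_1(y))^2]\le K(\|x-y\|/R_0)^\alpha.
$$

*Then*

$$
\mathbb P\Big(\sup_x\|g(x)\|>16\sqrt{(d/\alpha)\log(12K)}\Big)\le\frac1{12K}.
$$

The proof, in Appendix B, is a union bound over a sequence of nets.

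### 4.2 Tail Bound for the States and the Model Errors

Define

$$
\beta:=32\sqrt{(d/\alpha)\log\Lambda},\qquad\eta:=\sqrt C/T.
$$

We apply Lemma 4.1 to the posterior error divided by $\max(\sigma_{n-1},\eta)$. This normalization multiplies the constant in (2) by at most $\eta^{-2}$, which only costs a logarithm. The result is a confidence band on $\mathbb B^d(\widetilde R)$. For $n=1$, the band bounds $f^\star$ itself, and this keeps the states inside the ball.

**Lemma 4.2.** *If $T\ge D$, there is an event $G\subseteq A$ with $\mathbb P(G^{\mathsf c})\le T^{-3}$ on which, for all $n\in[N]$ and $h\in[H]$,*

$$
\|f^{(n)}(x_{n,h})-f^\star(x_{n,h})\|\le2\beta\max(\sigma_{n-1}(x_{n,h}),\eta).
$$

The proof is in Appendix C.

### 4.3 Bounding Regret by Model Estimation Error

The next lemma takes the place of a simulation lemma.

**Lemma 4.3.** *For any measurable dynamics $f,f'$ and any policy $\pi$,*

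$$
|J(f',\pi)-J(f,\pi)|\le4HR_{\max}\sqrt{\mathbb E_{f,\pi}[\min(1,S)]},\qquad S:=\frac1{4\sigma^2}\sum_{h=1}^{H-1}\|f'(x_h)-f(x_h)\|^2.
$$

The idea is to consider $f'$ together with its mirror image $2f-f'$. The noise enters their log-likelihood ratios with opposite signs, so the AM–GM inequality removes it. The details are in Appendix D.

### 4.4 Bounding the Posterior Variances

Once the total variance of each episode is clipped, the delay in updating the posterior costs nothing.

**Lemma 4.4** (cf. Kakade et al., 2020, Lemma B.6)**.** *Let $v_n:=\sigma^{-2}\sum_{h=1}^{H-1}\sigma_{n-1}^2(x_{n,h})$. For every sequence of observations,*

$$
\sum_{n=1}^N\min(1,v_n)\le2\log\det\big(I+\sigma^{-2}\widetilde{\mathbf C}_T\big).
$$

We include the proof in Appendix E.

### 4.5 Main Result

**Theorem 4.5.** *Under Assumptions 3.1–3.4, for every $T=NH\ge D$, the Bayesian regret of GP-PSRL satisfies*

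$$
\mathcal R_T\le256R_{\max}\sqrt{\alpha^{-1}H(d_s+d_a)\big(\gamma_TT+1+C/\sigma^2\big)\log\Lambda}. \tag{4}
$$

*In particular,*

$$
\mathcal R_T=\mathcal O\Big(\sqrt{H(d_s+d_a)\,\gamma_T(\sigma^2,\widetilde R)\,T\log T}\Big). \tag{5}
$$

Appendix F derives the theorem from Lemmas 4.2–4.4.

Flynn et al. (2026) state (1) for

$$
T\ge D\sqrt{2\log\big(10D\max(1,L/C)(R_a+1)\big)}.
$$

Every such $T$ satisfies $T\ge D$. Indeed, if $D>1$ then the square root exceeds 1, and otherwise $T\ge1\ge D$. Since $\sqrt H\le H$, Theorem 4.5 contains their theorem.

## 5 Conclusion

The regret bound for GP-PSRL on an unbounded state space follows from a confidence band, a change of measure and a determinant identity. Treating each episode as a single observation shortens the proof and also saves a factor of $\sqrt H$.

## Appendix A. Discussion

**Facts used without proof.** The posterior formula (3) and the continuity of sample paths are part of the setting. Beyond these, we use the Markov, Jensen, Cauchy–Schwarz and AM–GM inequalities, Schur's formula for a block determinant, and the fact that projection onto a closed convex subset of a Hilbert space is 1-Lipschitz. Chaining is still needed, but only in Appendix B, where it is carried out in full.

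**The dependence on the horizon.** Suppose the model error has size $\delta$ at each step of an episode. Adding one-step total variation distances gives order $H\delta/\sigma$, whereas Lemma 4.3 adds squared errors and gives order $\sqrt H\delta/\sigma$. This accounts for the improvement. The explicit bound of Flynn et al. (2026) also has a term of order $H^2\gamma_N$ added to $T$, which comes from the delayed updates and is absent from (4). We do not claim that (5) is optimal in $H$ or $T$.

## Appendix B. Tail Bounds for Suprema of Gaussian Processes

If $\xi$ is a standard Gaussian vector in $\mathbb R^{d_s}$, then $\mathbb E[e^{\|\xi\|^2/4}]=2^{d_s/2}\le e^d$. Markov's inequality gives

$$
\mathbb P(\|\xi\|>4\sqrt t)\le e^{-3t}\qquad\text{for all }t\ge d. \tag{6}
$$

**Proof of Lemma 4.1.** Put $b:=(d/\alpha)\log(12K)\ge d$. For $k\ge1$, let $\delta_k:=R_0(4^kK)^{-1/\alpha}\le R_0$, and let $\mathcal Z_k$ be a maximal $\delta_k$-separated subset of $\mathbb B^d(R_0)$. Every point of the ball is within $\delta_k$ of $\mathcal Z_k$. The open balls of radius $\delta_k/2$ about the points of $\mathcal Z_k$ are disjoint and lie in $\mathbb B^d(3R_0/2)$, so

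$$
|\mathcal Z_k|\le(3R_0/\delta_k)^d\le(3\cdot4^kK)^{d/\alpha}\le e^{kb}.
$$

For $z\in\mathcal Z_1$, put $Y_{1,z}:=g(z)$. For $k\ge2$ and $z\in\mathcal Z_k$, put $Y_{k,z}:=g(z)-g(z')$, where $z'$ is a nearest point of $\mathcal Z_{k-1}$. By the hypotheses, the components of $Y_{k,z}$ are i.i.d. centered Gaussians with standard deviation at most $2^{1-k}$. By (6) with $t=kb$, the inequalities

$$
\|Y_{k,z}\|\le2^{1-k}\cdot4\sqrt{kb}\qquad(k\ge1,\ z\in\mathcal Z_k)
$$

all hold outside an event of probability at most

$$
\sum_{k\ge1}e^{kb}e^{-3kb}=\frac1{e^{2b}-1}\le e^{-b}\le\frac1{12K}.
$$

For $z\in\bigcup_k\mathcal Z_k$, the value $g(z)$ is a telescoping sum with at most one term from each level. When the inequalities hold, we therefore have

$$
\|g(z)\|\le4\sqrt b\sum_{k\ge1}k\,2^{1-k}=16\sqrt b.
$$

These points are dense and $g$ is continuous, so the bound holds on the whole ball. ∎

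## Appendix C. Tail Bounds for the States and the Model Errors

**Proof of Lemma 4.2.** Let $G$ be the event that $\|\varepsilon_{n,h}\|\le\sigma\beta$ for all $n,h$, and that

$$
\|f(x)-\mu_{n-1}(x)\|\le\beta\max(\sigma_{n-1}(x),\eta)\qquad\text{for all }x\in\mathbb B^d(\widetilde R) \tag{7}
$$

for every $n\in[N]$ and both choices $f\in\{f^\star,f^{(n)}\}$.

*Consequences of $G$.* For $n=1$, (7) gives $\|f^\star(x)\|\le\beta\sqrt C$ on $\mathbb B^d(\widetilde R)$. Each initial state has norm at most $\sigma\beta\le R$. If $\|s_{n,h}\|\le R$, then $\|x_{n,h}\|\le\widetilde R$, and hence

$$
\|s_{n,h+1}\|\le\beta\sqrt C+\beta\sigma\le64\sqrt{\max(C,\sigma^2)(d/\alpha)\log\Lambda}\le R.
$$

Thus $G\subseteq A$. In particular, (7) applies at every $x_{n,h}$, and the triangle inequality gives the stated bound on the model error.

*Probability of $G$.* Fix $n$ and $f\in\{f^\star,f^{(n)}\}$, and condition on $\mathcal F_{n-1}$. The process

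$$
g:=\frac{f-\mu_{n-1}}{\max(\sigma_{n-1},\eta)}
$$

is continuous, and its components are i.i.d. centered GPs. Regard $u_x:=(f_1(x)-\mu_{n-1,1}(x))/\eta$ as an element of $L^2$ of the conditional law. Then

$$
g_1(x)=\frac{u_x}{\max(\|u_x\|_{L^2},1)},
$$

which is the projection of $u_x$ onto the closed unit ball of $L^2$. Hence $\|g_1(x)\|_{L^2}\le1$ and

$$
\|g_1(x)-g_1(y)\|_{L^2}^2\le\|u_x-u_y\|_{L^2}^2\le2L\eta^{-2}\|x-y\|^\alpha.
$$

The last step uses (2) and the fact, visible in (3), that $c-c_{n-1}$ is a positive semidefinite kernel.

Since $D\le T$, we have $\widetilde R\le T\sqrt{\log\Lambda}+R_a\le(T+R_a)\Lambda$. The right-hand side exceeds 1, so it also bounds $\widetilde R^\alpha$. Therefore

$$
2L\eta^{-2}\widetilde R^\alpha\le2T^2\cdot\frac LC(T+R_a)\cdot\Lambda\le2\Big(\frac\Lambda{10}\Big)^3\Lambda\le\frac{\Lambda^4}{12}.
$$

Lemma 4.1 applies with $R_0=\widetilde R$ and $K=\Lambda^4/12$, and its threshold is exactly $\beta$. So each of the $2N$ bands (7) fails with probability at most $\Lambda^{-4}$, conditionally and hence unconditionally. By (6) with $t=\beta^2/16$, each of the $T$ noise bounds also fails with probability at most $\Lambda^{-4}$. Thus $\mathbb P(G^{\mathsf c})\le3T\Lambda^{-4}\le T^{-3}$. ∎

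## Appendix D. Bounding the Regret by the Estimation Error

**Proof of Lemma 4.3.** Write $\mathbb E=\mathbb E_{f,\pi}$ and $\Delta=f'-f$, and define

$$
M:=\frac1{\sigma^2}\sum_{h=1}^{H-1}\langle\Delta(x_h),\,s_{h+1}-f(x_h)\rangle,\qquad W_\pm:=e^{\pm M-2S}.
$$

The trajectory law of $\pi$ under $f\pm\Delta$ has density $W_\pm$ with respect to its law under $f$. Indeed, the initial distribution and the policy are common to these laws, and $W_\pm$ is the product of the ratios of the Gaussian transition densities. In particular $\mathbb E[W_\pm]=1$, and $\mathbb E[\sqrt{W_\pm}]\le1$ by Jensen's inequality.

The AM–GM inequality gives $\sqrt{W_+}+\sqrt{W_-}\ge2e^{-S}$. Hence $\mathbb E[\sqrt{W_+}]\ge2\mathbb E[e^{-S}]-1$, and

$$
\mathbb E\big[(\sqrt{W_+}-1)^2\big]=2-2\mathbb E\big[\sqrt{W_+}\big]\le4\mathbb E[1-e^{-S}]\le4\mathbb E[\min(1,S)].
$$

We also have $\mathbb E[(\sqrt{W_+}+1)^2]\le4$. Applying Cauchy–Schwarz to $W_+-1=(\sqrt{W_+}-1)(\sqrt{W_+}+1)$, we obtain

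$$
|J(f',\pi)-J(f,\pi)|=\Big|\mathbb E\Big[(W_+-1)\sum_{h=1}^Hr(x_h)\Big]\Big|\le HR_{\max}\mathbb E|W_+-1|\le4HR_{\max}\sqrt{\mathbb E[\min(1,S)]}.\qquad∎
$$

## Appendix E. Upper Bounds for the Cumulative Posterior Variance

**Proof of Lemma 4.4.** Let $\Sigma_n:=[c_{n-1}(x_{n,h},x_{n,j})]_{h,j\in[H-1]}$, which is positive semidefinite. Empty determinants are equal to 1. By (3), the Schur complement of $I+\sigma^{-2}\mathbf C_{n-1}$ in $I+\sigma^{-2}\mathbf C_n$ is $I+\sigma^{-2}\Sigma_n$. Therefore

$$
\frac{\det(I+\sigma^{-2}\mathbf C_n)}{\det(I+\sigma^{-2}\mathbf C_{n-1})}=\det(I+\sigma^{-2}\Sigma_n)\ge1+\sigma^{-2}\operatorname{tr}\Sigma_n=1+v_n.
$$

Since $\min(1,v)\le2\log(1+v)$ for $v\ge0$, taking logarithms and summing gives

$$
\sum_{n=1}^N\min(1,v_n)\le2\log\det(I+\sigma^{-2}\mathbf C_N).
$$

Up to a reordering, $\widetilde{\mathbf C}_T$ is obtained from $\mathbf C_N$ by adjoining the points $x_{1,H},\dots,x_{N,H}$. By the same Schur complement formula, this multiplies the determinant by a factor of at least 1. ∎

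## Appendix F. Proof of Theorem 4.5

**Proof.** The models $f^{(n)}$ and $f^\star$ have the same law, so their optimal values have the same mean: $\mathbb E[J(f^{(n)},\pi_n)]=\mathbb E[J(f^\star,\pi^\star)]$. Hence

$$
\mathcal R_T=\sum_{n=1}^N\mathbb E\big[J(f^{(n)},\pi_n)-J(f^\star,\pi_n)\big].
$$

Put

$$
S_n:=\frac1{4\sigma^2}\sum_{h=1}^{H-1}\|f^{(n)}(x_{n,h})-f^\star(x_{n,h})\|^2.
$$

Given $(f^\star,f^{(n)},\pi_n)$, episode $n$ is a trajectory of $\pi_n$ under $f^\star$. We apply Lemma 4.3 conditionally, with $f=f^\star$ and $f'=f^{(n)}$. Jensen's inequality, Cauchy–Schwarz and $H^2N=HT$ then give

$$
\mathcal R_T\le4HR_{\max}\sum_{n=1}^N\sqrt{\mathbb E[\min(1,S_n)]}\le4R_{\max}\sqrt{HT\;\mathbb E\Big[\sum_{n=1}^N\min(1,S_n)\Big]}. \tag{8}
$$

On the event $G$ of Lemma 4.2, we have $S_n\le\beta^2(v_n+H\eta^2/\sigma^2)$. Since $\beta\ge1$, Lemma 4.4 shows that on $G$,

$$
\sum_{n=1}^N\min(1,S_n)\le\beta^2\Big(\sum_{n=1}^N\min(1,v_n)+\frac{T\eta^2}{\sigma^2}\Big)\le\beta^2\Big(2\log\det(I+\sigma^{-2}\widetilde{\mathbf C}_T)+\frac C{\sigma^2T}\Big).
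$$

On $G^{\mathsf c}$ the sum is at most $N$, and $N\,\mathbb P(G^{\mathsf c})\le1/T$. Because $G\subseteq A$ and the log-determinant is nonnegative,

$$
\mathbb E\Big[\sum_{n=1}^N\min(1,S_n)\Big]\le\beta^2\Big(4\gamma_T+\frac C{\sigma^2T}\Big)+\frac1T\le\frac{4\beta^2}T\Big(\gamma_TT+1+\frac C{\sigma^2}\Big).
$$

Substituting this into (8) and recalling the value of $\beta$ proves (4).

It remains to pass from (4) to (5). If $T=1$, then $S_1=0$ and the regret vanishes. For $T\ge2$ we have $\log\Lambda=\mathcal O(\log T)$, so it suffices to show that $\gamma_T$ is bounded away from zero.

Let $c_{\min}$ be the minimum of $c(x,x)$ on $\mathbb B^{d_s}(2\sigma\sqrt{d_s})\times\mathbb B^{d_a}(R_a)$. It is positive by continuity and Assumption 3.3. Markov's inequality gives $\mathbb P(\|s_{1,1}\|>2\sigma\sqrt{d_s})\le1/4$, and Lemma 4.2 gives $\mathbb P(A^{\mathsf c})\le1/8$. So, with probability at least $1/2$, the event $A$ occurs and

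$$
\det(I+\sigma^{-2}\widetilde{\mathbf C}_T)\ge1+\sigma^{-2}\operatorname{tr}\widetilde{\mathbf C}_T\ge1+c_{\min}/\sigma^2.
$$

Hence $\gamma_T\ge\frac14\log(1+c_{\min}/\sigma^2)$, a positive constant that depends on neither $H$ nor $T$. This proves (5). ∎
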